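# THE MINIMAX RATE FOR LEARNING AN OPTIMAL SUPPORTED DATASET IN OFFLINE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An offline dataset can be reweighted so that it resembles data from the best regularized policy that it supports. The weights are the optimal density ratio of a regularized linear program. Under realizability and single-policy concentrability, the available $L_2$ guarantees for this ratio, including the one stated for OSD-DICE, decay as $N^{-1/4}$ in the number $N$ of transitions. We determine the minimax error for the $\chi^2$ regularizer up to universal constants, jointly in the sample size, class size, regularization strength, coverage, value range and horizon. The error is of order $N^{-1/2}$ at a fixed horizon and of order $N^{-1/3}$ uniformly over horizons. Our estimator needs one realizable ratio and one realizable value function, with no transition model, completeness or margin condition. The matching lower bound holds even when a realizable model class is supplied. We also show that the squared penalty in OSD-DICE makes it inconsistent, and that deleting the penalty gives a single minimization that is minimax optimal after an explicit burn-in.

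## 1 INTRODUCTION

Behavior regularization ties an offline learner to its data, which is costly when the data come from a poor policy. The paper *Enhancing Offline Reinforcement Learning with an Optimal Supported Dataset*, cited below as [OSD], addresses this by first reweighting the data. Its weights are the density ratio $w^*$ that solves a regularized linear program (LP). All of its downstream guarantees depend on how well $w^*$ can be estimated.

The main result of [OSD], its Theorem 4, states an $L_2$ error of $\tilde O((B/\alpha)^{3/2}N^{-1/4})$ for the $\chi^2$ regularizer. Here $\alpha$ is the regularization strength and $B$ bounds the value class. The theorem assumes a realizable value class, a realizable transition class and a margin condition. Zhan et al. (2022) obtain the same exponent with a ratio class in place of the transition class. Both arguments estimate an objective to accuracy $N^{-1/2}$ and then take a square root.

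We find the optimal rate. Let $C$ bound $w^*$, let $H=1/(1-\gamma)$ be the horizon, and let $\epsilon$ be the logarithm of the class size divided by $N$. For $C\ge2$, $\alpha C\le1$ and $2\le B\le H$, the minimax **squared** error is, up to universal constants,

$$
\Phi(\epsilon)=\min\left\{C,\ \ \frac{\sqrt{CB\epsilon}}{\alpha},\ \ \frac{B^2\epsilon}{\alpha^2}+\min\Big\{C^2H\epsilon,\ C\Big(\frac{B\epsilon}{\alpha}\Big)^{2/3}\Big\}\right\}. \tag{1}
$$

The number of samples needed for accuracy $\xi$ therefore falls from order $\xi^{-4}$ to order $\xi^{-2}$. If the bound may not depend on $H$ except through $B$, the right order is $\xi^{-3}$.

The upper bound rests on one observation. The noise in comparing a candidate with the truth depends on the error in its value function, in which the objective is not strongly convex. However, the flow equation of $w^*$ bounds the variance of that noise by a quantity *linear* in the Bellman residual. Such a quantity can be tested from single transitions.

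We turn this into a model-free estimator (Theorem 1) and a sharper analysis of the model-based single minimization (Theorem 2). Both cover general strongly convex regularizers. Theorem 3 gives the lower bound. Proposition 1 shows that Theorem 4 of [OSD] is false for its own algorithm, so we use no result from that paper.

## 2 RELATED WORK

The regularized LP and its reduction to one minimization are used in OptiDICE (Lee et al., 2021). The closest guarantee to ours is Theorem 1 of Zhan et al. (2022). Under the same two realizability conditions, its squared-error bound contains a term of order $CB\sqrt\epsilon/\alpha$. Zhu & Zhang (2023) study the single minimization with a maximum likelihood model, and our Algorithm 2 is essentially their value-learning step. Their bound on the ratio is of order $N^{-1/4}$ even for deterministic transitions. For that algorithm, only the analysis here is new.

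Faster rates are known for other targets. Rashidinejad et al. (2022) and Ozdaglar et al. (2023) bound policy suboptimality by $N^{-1/2}$ under model, completeness or gap conditions. Zhao et al. (2025), Hao et al. (2026) and Liu (2026) prove fast rates when the action distribution is regularized. For the ratio of a *given* policy, Huang & Jiang (2022) obtain $N^{-1/4}$ under realizability, and van der Laan & Kallus (2026) give localized guarantees under ratio realizability alone. These results do not cover the optimizer of the occupancy-regularized LP.

Several of our tools are borrowed. Lemma 2 adapts the Dirichlet-form identity for temporal differences (Ollivier, 2018; Liu & Olshevsky, 2021). It is also related to the total-variance argument of Azar et al. (2013), whose lower bound uses slowly moving chains, as ours does. Estimation by pairwise tests goes back to Le Cam (1973) and Birgé (1983). Zanette & Wainwright (2022) test Bellman residuals against chosen functions, and our thresholds are of empirical Bernstein type (Maurer & Pontil, 2009). Variance-sensitive use of Hellinger distance for learned models appears in Wang et al. (2024). Our contribution is the choice of tests, the argument that couples ratio error with value error, and the matching constructions.

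## 3 BACKGROUND

**Markov decision process.** The state and action sets $\mathcal S,\mathcal A$ are finite, and their sizes enter no bound. The transition kernel is $P$, the initial distribution is $\rho$, and the discount is $\gamma\in[0,1)$. Rewards $\tilde r\in[0,1]$ have conditional mean $r(s,a)$. A policy $\pi$ has normalized discounted occupancy $d^\pi$ and return $J(\pi)=\mathbb E_{d^\pi}r$.

**Offline reinforcement learning.** The dataset $\mathcal D$ contains $N$ independent tuples $(s,a,\tilde r,s')$ with $(s,a)\sim\mu$ and $s'\sim P(\cdot|s,a)$. The dataset $\mathcal D_0$ contains $N_0$ independent draws from $\rho$. We write $\mathbb E$ for expectation over one tuple, and $\widehat{\mathbb E},\widehat{\mathbb E}_0$ for the two sample averages. We set $\|X\|=(\mathbb EX^2)^{1/2}$, which is the $L_2(\mu)$ norm for functions of $(s,a)$. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants.

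**Marginalized importance sampling.** A weight $w\ge0$ defines the measure $d_w=w\mu$. It also defines the policy $\pi_w(a|s)\propto d_w(s,a)$, taken uniform where the normalizer vanishes. For $u:\mathcal S\to\mathbb R$, write
$$
\nabla u=\gamma u(s')-u(s),\qquad e_u(s,a)=r(s,a)+\gamma(Pu)(s,a)-u(s).
$$
A state function without an argument is evaluated at $s$.

## 4 METHOD

Section 4.1 defines the target and explains why OSD-DICE misses it. Section 4.2 gives the estimators and the upper and lower bounds. Section 4.3 treats policy extraction. Proofs are in Appendix A.

### 4.1 PRIMAL-DUAL FORMULATION OF THE REGULARIZED LP

Fix $\alpha>0$. Let $f:[0,\infty)\to\mathbb R$ be continuous, $1$-strongly convex, and continuously differentiable on $(0,\infty)$. Any other modulus of strong convexity can be absorbed into $\alpha$. We define $f'(0)$ as a limit, which may be $-\infty$.

Maximizing $\mathbb E_dr-\alpha\mathbb E f(d/\mu)$ over occupancies supported by $\mu$ gives the Lagrangian problem
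$$
\min_\nu\max_{w\ge0}\ (1-\gamma)\mathbb E_\rho\nu+\mathbb E[we_\nu-\alpha f(w)].
$$
Let $h(t)=\max_{x\ge0}\{xt-\alpha f(x)\}$, with maximizer $g(t)$. Then $h'=g$, and $g$ is nondecreasing and $1/\alpha$-Lipschitz. A pair $(w^*,\nu^*)$ is a saddle point exactly when

$$
\mathbb E[w^*\nabla u]+(1-\gamma)\mathbb E_\rho u=0\quad\text{for all }u:\mathcal S\to\mathbb R, \tag{2}
$$
$$
w^*=g(e^*)\ \text{ on }\operatorname{supp}\mu,\qquad\text{where } e^*:=e_{\nu^*}. \tag{3}
$$

The ratio $w^*$ is unique on $\operatorname{supp}\mu$ by strict concavity. Equation (2) says that $d^*=w^*\mu$ is the occupancy of $\pi_{w^*}$. We write $\mathbb E_*X=\mathbb E[w^*X]$ and $\|X\|_*^2=\mathbb E_*X^2$. Equation (3) says that, on $\operatorname{supp}\mu$,

$$
\lambda:=\alpha f'(w^*)-e^*\ge0,\qquad w^*\lambda=0. \tag{4}
$$

OSD-DICE minimizes an empirical version of
$$
(1-\gamma)\mathbb E_\rho\nu+\mathbb Eh(e_\nu)+\mathbb E[\mathbf 1_{g(e_\nu)>0}\,e_\nu^2].
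$$
Lemma 4 of [OSD] asserts that the last term vanishes at $\nu^*$. By (4), however, $e^*=\alpha f'(w^*)$ wherever $w^*>0$, and this need not be zero.

**Proposition 1** (inconsistency of the squared penalty). *There is a two-state instance, satisfying Assumptions 1–5 of [OSD] for all large sample sizes, on which OSD-DICE has error $\|\widehat w-w^*\|=1/2$ with probability tending to one.*

### 4.2 TWO ESTIMATORS

The first estimator receives finite classes $\mathcal W,\mathcal V$, the bounds $B,C$ of Assumptions 2 and 3 below, and a confidence level $\delta\in(0,1)$. Put
$$
I=\{x\in[0,C]:\alpha|f'(x)|\le2B\},\qquad R=1+\max_{x\in I}\alpha|f'(x)|,\qquad \ell=2\log\frac{5|\mathcal W||\mathcal V|}{\delta}.
$$
For a function $X$ of a tuple, define
$$
\operatorname{rad}(X)=2\sqrt{\widehat{\mathbb E}[X^2]\,\ell/N}+3\|X\|_\infty\,\ell/N.
$$
Define $\operatorname{rad}_0$ in the same way from $\mathcal D_0$. For a state function $u$, let $c(u)$ be the point of $[\min u,\max u]$ nearest to zero, and set
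$$
u^\circ=u-\gamma c(u).
$$

Given a candidate $(w,\nu)$ and an opponent $(w',\nu')$, let
$$
u=\nu-\nu',\qquad v=u^\circ,\qquad \zeta=\tilde r+\nabla\nu-\alpha f'(w),
$$
and form the statistics
$$
\begin{aligned}
X_1&=w\nabla u, & X_2&=(w'-w)\zeta,\\
X_3&=\big(2B(w'-w)-w'v\big)\zeta,\qquad & X_4&=w\,\nabla\nu'\,\big(2(\nu')^\circ+\nabla\nu'\big),\\
Y&=w\big(BR+(\nabla\nu)^2\big).
\end{aligned}
$$
The candidate *passes* against this opponent if

$$
\begin{aligned}
\widehat{\mathbb E}X_1+(1-\gamma)\widehat{\mathbb E}_0u&\le\operatorname{rad}(X_1)+(1-\gamma)\operatorname{rad}_0(v),\\
\widehat{\mathbb E}X_i&\le\operatorname{rad}(X_i)\qquad(i=2,3,4),\\
\widehat{\mathbb E}Y&\le5BR+6CB^2\ell/N.
\end{aligned}\tag{5}
$$

The statistics $X_1$ and $X_2$ check (2) and (4). The statistic $X_3$ controls the variance of $X_1$, and it is what improves the exponent. The last two sharpen the dependence on $B$ at small sample sizes.

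---

**Algorithm 1** Test-DICE (model-free)

**Inputs:** $\mathcal D,\mathcal D_0,\mathcal W,\mathcal V,f,\alpha,B,C,\delta$.

1. Clip each member of $\mathcal W$ to the interval $I$.
2. Find $(\widehat w,\widehat\nu)\in\mathcal W\times\mathcal V$ that passes (5) against every opponent in $\mathcal W\times\mathcal V$.

**Return:** $\widehat w$, or $0$ if no such pair exists.

---

The second estimator works in the setting of [OSD]. The mean reward $r$ is known, and there are a finite model class $\mathcal P$ and an independent dataset $\mathcal D_m$ of $N_m$ transitions distributed as in $\mathcal D$.

---

**Algorithm 2** Plug-in DICE (single minimization)

**Inputs:** $\mathcal D,\mathcal D_0,\mathcal D_m,\mathcal P,\mathcal V,r,f,\alpha$.

1. Fit $\widehat P\in\mathcal P$ by maximum likelihood on $\mathcal D_m$. Set $\widehat e_\nu=r+\gamma\widehat P\nu-\nu$.
2. Let $\widehat\nu$ minimize $\widehat L(\nu)=(1-\gamma)\widehat{\mathbb E}_0\nu+\widehat{\mathbb E}h(\widehat e_\nu)$ over $\mathcal V$.

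**Return:** $\widehat w=g(\widehat e_{\widehat\nu})$.

---

#### 4.2.1 Theoretical Results

**Assumption 1** (realizability). *Some saddle point has $w^*\in\mathcal W$ and $\nu^*\in\mathcal V$.*

**Assumption 2** (value range). *For some $B\ge1$, we have $|\gamma\nu(s')-\nu(s)|\le B$ for all $\nu\in\mathcal V$ and $s,s'\in\mathcal S$.*

**Assumption 3** (single-policy concentrability). *$w^*\le C$.*

**Remark 1.** The assumptions of [OSD] imply these. If $P\in\mathcal P$ and $\nu^*\in\mathcal V$, then
$$
\mathcal W=\{g(r+\gamma P'\nu-\nu):P'\in\mathcal P,\ \nu\in\mathcal V\}
$$
contains $w^*$ and has at most $|\mathcal P||\mathcal V|$ elements. Assumption 2 follows from $\|\nu\|_\infty\le B/2$, but it restricts only the span of $\nu$ and $(1-\gamma)\|\nu\|_\infty$. We need no counterpart of the margin condition, Assumption 5 of [OSD].

The regularizer enters through $R$ and a curvature constant. Let $\Lambda\in[C,\infty]$ satisfy

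$$
x\,|f'(y)-f'(x)|\le\Lambda|y-x|\qquad\text{whenever }0<x\le C,\ |y-x|\le x/2. \tag{6}
$$

**Remark 2.** We always have $R\le3B$, and $\Lambda=\infty$ is allowed. For the $\chi^2$ regularizer $f(x)=(x-1)^2/2$, we can take $\Lambda=C$, and $R\le1+\alpha C$. For the soft $\chi^2$ regularizer used in the experiments of [OSD], we can take $\Lambda=\max\{C,2\}$.

Define
$$
\Psi(\epsilon)=\frac{B^2\epsilon}{\alpha^2}+\min\Big\{C\Lambda H\epsilon,\ \Lambda^{1/3}\Big(\frac{CB\epsilon}{\alpha}\Big)^{2/3}\Big\}.
$$

**Theorem 1** (model-free upper bound). *Let Assumptions 1–3 hold, and put $\epsilon=\ell\big(\frac1N+\frac{1-\gamma}{CN_0}\big)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\|d_{\widehat w}-d^*\|_1^2\le\|\widehat w-w^*\|^2\lesssim\frac{CB\epsilon}{\alpha}+\min\Big\{\frac{\sqrt{CBR\epsilon}}{\alpha},\ \Psi(\epsilon)\Big\}.
$$

**Remark 3.** For every $f$ and $C\epsilon\le1$, this is $O(B\sqrt{C\epsilon}/\alpha)$, which already saves a factor $\sqrt C$ over Zhan et al. (2022). For finite $\Lambda$ and fixed $B,C,\alpha$ and class sizes, the error $\|\widehat w-w^*\|$ is $O(\sqrt{H/N})$ and also $O(N^{-1/3})$ uniformly in $H$, provided $N_0\ge N/(CH)$.

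**Theorem 2** (single minimization). *Let $\nu^*\in\mathcal V$ and $P\in\mathcal P$, and let Assumptions 2 and 3 hold. Put*
$$
\epsilon=\Big(\frac1N+\frac{1-\gamma}{CN_0}\Big)\log\frac{2|\mathcal V|}\delta+\frac1{N_m}\log\frac{2|\mathcal P|}\delta .
$$
*With probability at least $1-\delta$, Algorithm 2 satisfies $\|\widehat w-w^*\|^2\lesssim CB\epsilon/\alpha+\Psi(\epsilon)$.*

Algorithm 2 does not need to know $B$, $C$, $\Lambda$ or $\delta$.

**Theorem 3** (lower bound). *Let $f(x)=(x-1)^2/2$, $C\ge2$, $\alpha C\le1$ and $2\le B\le H$. For all integers $k,N\ge1$ there are a family of MDPs and classes $\mathcal W,\mathcal V,\mathcal P$, each of size at most $2^k$, such that:*

1. *All members share $r,\rho,\mu$, satisfy Assumptions 1–3, and have $P\in\mathcal P$.*
2. *Every estimator that knows $r,\rho,\mu$ and the three classes, and observes $N$ transitions in total, has*
$$
\Pr\big(\|\widehat w-w^*\|^2\ge c\,\Phi(k/N)\big)\ge2/7
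$$
*on some member. Here $c>0$ is universal and $\Phi$ is defined in (1).*

**Corollary 1** (minimax rate). *Take the regularizer and parameter range of Theorem 3, classes of size at most $2^k$, and $N_0\ge N/(CH)$. The smallest squared error that can be guaranteed with probability $3/4$ is $\asymp\Phi(k/N)$, with or without a realizable model class. Algorithm 2 with $N_m=N$ attains this rate when $N/k\ge B^3/(\alpha^2C)$.*

**Remark 4.** Write $n=N/k$. If $H\ge B^2/(\alpha C)^2$, the minimax error passes through the following phases. For smaller $H$, the third row continues for all larger $n$.

| Range of $n$ | Minimax $L_2(\mu)$ error |
|---|---|
| up to $B/(\alpha^2C)$ | $\sqrt C$ |
| then up to $B^3/(\alpha^2C)$ | $\big(CB/(\alpha^2n)\big)^{1/4}$ |
| then up to $B^4/(\alpha^4C^3)$ | $B/(\alpha\sqrt n)$ |
| then up to $\alpha^2C^3H^3/B^2$ | $\sqrt C\,\big(B/(\alpha n)\big)^{1/3}$ |
| beyond | $C\sqrt{H/n}$ |

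The hard instances for the last two rows have $\|\nu\|_\infty\le B/2$. So the cube-root barrier also holds under the sup-norm condition used in [OSD].

### 4.3 POLICY EXTRACTION FROM THE REWEIGHTED DATASET

When the behavior policy $\mu(a|s)$ is known, $\pi_{\widehat w}$ can be computed directly. The reduction of Zhan et al. (2022) then transfers our bounds to its return.

**Corollary 2.** *Let Assumptions 1–3 hold with $f(x)=(x-1)^2/2$, $\alpha C\le1$ and $N_0\ge N/(CH)$. Algorithm 1 gives $J(\pi_{w^*})-J(\pi_{\widehat w})\le\xi$ with probability at least $1-\delta$ from*
$$
N=O\Big(\frac{H^2\,(B^2/\alpha^2+C^2H)\,\ell}{\xi^2}\Big)
$$
*transitions.*

The corresponding bounds in Zhan et al. (2022) and [OSD] scale as $\xi^{-4}$. We claim optimality for estimating the ratio, and not for this policy bound.

## 5 CONCLUSION AND FUTURE WORK

For the $\chi^2$ regularizer, formula (1) gives the statistical cost of learning the optimal supported dataset. Two realizable functions suffice to attain it. A transition model does not improve the rate, but it allows one minimization to replace an enumeration over pairs. Open questions include an efficient model-free implementation, matching lower bounds for other regularizers and for $\alpha C>1$, and the effect of misspecified classes.

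## REFERENCES

- [OSD] *Enhancing offline reinforcement learning with an optimal supported dataset.* Manuscript.
- M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- Y. Hao, G. Jiang, S. Qiu. Fast rates for offline Q-learning with KL regularization. arXiv:2610.18839, 2026.
- A. Huang, N. Jiang. Beyond the return: Off-policy function estimation under user-specified error-measuring distributions. arXiv:2210.15543, 2022.
- L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1973.
- J. Lee, W. Jeon, B.-J. Lee, J. Pineau, K.-E. Kim. OptiDICE: Offline policy optimization via stationary distribution correction estimation. *ICML*, 2021.
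- A. Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603, 2026.
- R. Liu, A. Olshevsky. Temporal difference learning as gradient splitting. *ICML*, 2021.
- A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
- A. Ozdaglar, S. Pattathil, J. Zhang, K. Zhang. Offline reinforcement learning via linear-programming with error-bound induced constraints. arXiv:2212.13861, 2023.
- P. Rashidinejad, H. Zhu, K. Yang, S. Russell, J. Jiao. Optimal conservative offline RL with general function approximation via augmented Lagrangian. Preprint, 2022.
- L. van der Laan, N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
- Z. Wang, D. Zhou, J. C. S. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. Preprint, 2024.
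- A. Zanette, M. J. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. *NeurIPS*, 2022.
- W. Zhan, B. Huang, A. Huang, N. Jiang, J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. arXiv:2202.04634, 2022.
- Q. Zhao, K. Ji, H. Zhao, T. Zhang, Q. Gu. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. arXiv:2502.06051, 2025.
- H. Zhu, A. Zhang. Provably efficient offline goal-conditioned reinforcement learning with general function approximation and single-policy concentrability. arXiv:2302.03770, 2023.

## A PROOFS

We repeatedly use the fact that, for nonnegative numbers, $x\lesssim a+\sqrt{bx}$ implies $x\lesssim a+b$. We call this *absorption*.

### A.1 PROOF OF PROPOSITION 1

Take two absorbing states, one action, zero rewards, $\mu=(\frac12,\frac12)$, $\rho=(\frac34,\frac14)$, $\alpha=1$ and $f(x)=(x-1)^2/2$. Then
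$$
w^*=(\tfrac32,\tfrac12),\qquad \nu^*=H(-\tfrac12,\tfrac12),\qquad e^*=(\tfrac12,-\tfrac12)
$$
satisfy (2) and (3). Let $\mathcal V=\{0,\nu^*\}$ and $\mathcal P=\{P\}$.

The realizability, boundedness and coverage conditions of [OSD] hold, and $f$ is that paper's own example of a regularizer. Its margin condition requires $\mu e_\nu$ to avoid a shrinking neighborhood of $\alpha f'(0)=-1$. This holds for large $N_m$ because $\mu e_\nu\in\{0,\pm\frac14\}$.

Here $h(t)=t+t^2/2$ for $t\ge-1$. The penalized objective equals $0$ at $\nu=0$, and equals $-\frac14+\frac18+\frac14=\frac18$ at $\nu^*$. By the law of large numbers, OSD-DICE selects $0$ with probability tending to one. It then returns $\widehat w\equiv1$, whose error is $1/2$. ∎

### A.2 PROOF OF THEOREM 1

We begin with three lemmas, which are also used for Theorem 2.

**Lemma 1** (concentration). *Fix $\ell>0$.*

*(a) If $0\le Y\le M$, then $|\widehat{\mathbb E}Y-\mathbb EY|\le\frac12\mathbb EY+\frac43M\ell/N$ with probability at least $1-2e^{-\ell}$.*

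*(b) If $X$ is bounded, then with probability at least $1-4e^{-\ell}$,*
$$
|\widehat{\mathbb E}X-\mathbb EX|\le\operatorname{rad}(X)\lesssim\|X\|\sqrt{\ell/N}+\|X\|_\infty\ell/N.
$$
*The same statements hold for $\mathcal D_0$.*

*Proof.* If $|Z-\mathbb EZ|\le M$, Bernstein's inequality gives
$$
|\widehat{\mathbb E}Z-\mathbb EZ|\le\sqrt{2\operatorname{Var}(Z)\ell/N}+M\ell/(3N)
$$
with probability at least $1-2e^{-\ell}$. Part (a) follows from $\operatorname{Var}Y\le M\mathbb EY$ and $\sqrt{2ab}\le a/2+b$.

For (b), apply Bernstein's inequality to $X$ with $M=2\|X\|_\infty$, and apply (a) to $X^2$. The latter gives $\mathbb EX^2\le2\widehat{\mathbb E}X^2+\frac83\|X\|_\infty^2\ell/N$. The first inequality follows because $\sqrt{16/3}+2/3<3$. The second follows from the upper bound on $\widehat{\mathbb E}X^2$ in (a). ∎

**Lemma 2** (energy inequality). *For $u:\mathcal S\to\mathbb R$, let $v=u^\circ$ and $S(u)=-\mathbb E_*[v\nabla u]$. Then $\|v\|_\infty\le\max_{s,s'}|\nabla u|$, and*
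$$
2S(u)\ge\|\nabla u\|_*^2+(1-\gamma)\max\{\|v\|_*^2,\ \mathbb E_\rho v^2\}.
$$

*Proof.* Write $c=c(u)$. Since $c$ is a convex combination of values of $u$, the number $v(s)$ is a convex combination of the numbers $u(s)-\gamma u(s')$. This proves the first claim.

Let $\bar u=u-c$. The choice of $c$ gives $c\bar u\ge0$ everywhere. Since $v=\bar u+(1-\gamma)c$, we get $|\bar u|\le|v|$. Squaring the identity $\nabla u+v(s)=\gamma\bar u(s')$ gives
$$
-2v(s)\nabla u\ge(\nabla u)^2+v(s)^2-\gamma^2v(s')^2.
$$
Equation (2), applied to $v^2$, reads
$$
\gamma\,\mathbb E_*v(s')^2=\|v\|_*^2-(1-\gamma)\mathbb E_\rho v^2 .
$$
Combining the two displays,
$$
2S(u)\ge\|\nabla u\|_*^2+(1-\gamma)\big(\|v\|_*^2+\gamma\mathbb E_\rho v^2\big).
$$
The identity for $v^2$ also shows that $\|v\|_*^2\ge(1-\gamma)\mathbb E_\rho v^2$. Hence the last parenthesis is at least $\mathbb E_\rho v^2$. ∎

**Lemma 3** (solving the coupled inequalities). *Let $\Lambda<\infty$, $\nu\in\mathcal V$, $u=\nu-\nu^*$, $v=u^\circ$ and $S=S(u)$. For $G\ge0$, set*
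$$
G_0=B^2\epsilon/\alpha+CB\epsilon,\qquad \bar G=G+G_0.
$$
*Suppose that*

$$
G\lesssim G_0+\sqrt{CS\epsilon}, \tag{7}
$$
$$
S\lesssim B\bar G+\|v\|_*\sqrt{\alpha\Lambda\bar G}. \tag{8}
$$

*Then $G/\alpha\lesssim CB\epsilon/\alpha+\Psi(\epsilon)$.*

*Proof.* Lemma 2 gives $\|v\|_*\le\min\{2B,\sqrt{2HS}\}$. Insert each bound into (8), using absorption for the second:
$$
S\lesssim B\bar G+\min\big\{B\sqrt{\alpha\Lambda\bar G},\ H\alpha\Lambda\bar G\big\}.
$$
By (7) and $CB\epsilon\le G_0$,
$$
\bar G\lesssim G_0+\sqrt{G_0\bar G}+\min\big\{(CB\epsilon)^{1/2}(\alpha\Lambda\bar G)^{1/4},\ (\alpha C\Lambda H\epsilon\,\bar G)^{1/2}\big\}.
$$
If one of the first two terms is the largest, then $\bar G\lesssim G_0$. Otherwise $\bar G$ is at most a constant times each entry of the minimum, so
$$
\bar G\lesssim\min\big\{(\alpha\Lambda)^{1/3}(CB\epsilon)^{2/3},\ \alpha C\Lambda H\epsilon\big\}.
$$
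Divide by $\alpha$. ∎

*Proof of Theorem 1.* The first inequality is Cauchy–Schwarz. For the second, apply Lemma 1(b) to $X_1,\dots,X_4$ on $\mathcal D$ and to $v$ on $\mathcal D_0$, and apply Lemma 1(a) to $Y$. Do this for every candidate and opponent. The total failure probability is at most $22(|\mathcal W||\mathcal V|)^2e^{-\ell}\le\delta$. We work on the complementary event.

**Step 1: the saddle point passes.** First, clipping does not change $w^*$ on $\operatorname{supp}\mu$. Where $w^*>0$, we have $\alpha|f'(w^*)|=|e^*|\le2B$. Where $w^*=0$, we have $-2B\le e^*\le\alpha f'(0)\le2B$. The last inequality holds because $f'$ is increasing and $w^*$ is positive somewhere.

Take $(w^*,\nu^*)$ as the candidate, with any opponent.

- The first test holds by (2), since $u-v$ is constant.
- By (4), $\mathbb E[\zeta|s,a]=-\lambda$, which is nonpositive and vanishes unless $w^*=0$. Where $w^*=0$, the multipliers of $\zeta$ in $X_2$ and $X_3$ are $w'$ and $w'(2B-v)$. Both are nonnegative, since $|v|\le2B$. Hence $\mathbb EX_2\le0$ and $\mathbb EX_3\le0$.
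- Lemma 2 gives $\mathbb EX_4=\|\nabla\nu'\|_*^2-2S(\nu')\le0$.

For the last test, Lemma 2 and (4) give

$$
\|\nabla\nu^*\|_*^2\le2S(\nu^*)=2\,\mathbb E_*\big[(\nu^*)^\circ\,(r-\alpha f'(w^*))\big]\le2BR. \tag{9}
$$

Thus $\mathbb EY\le3BR$. Since $0\le Y\le4CB^2$, Lemma 1(a) shows that this test holds too.

**Step 2: consequences of passing.** Now let $(w,\nu)$ be the selected pair, and take $(w^*,\nu^*)$ as the opponent. Define
$$
D=w-w^*,\qquad q=\alpha f'(w)-\alpha f'(w^*),\qquad b=\mathbb E[\nabla u|s,a],\qquad S=S(u),
$$
$$
G=\mathbb E[Dq]+\mathbb E[w\lambda],\qquad F=\mathbb EX_1+(1-\gamma)\mathbb E_\rho u.
$$
Strong convexity gives $Dq\ge\alpha D^2$, so $G\ge\alpha\|D\|^2$. It therefore suffices to bound $G$.

By (2), $F=\mathbb E[Db]$. Also $\mathbb E[\zeta|s,a]=b-q-\lambda$. Using $w^*\lambda=0$, we obtain

$$
\mathbb EX_2=G-F,\qquad \mathbb EX_3=2B(G-F)+S+\mathbb E_*[vq]. \tag{10}
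$$

We have $|\zeta|\le|\nabla\nu|+R\le4B$. Hence $|X_1|,|X_2|\lesssim CB$ and $|X_3|,|X_4|\lesssim CB^2$. The definition of $\epsilon$ gives $\ell/N\le\epsilon$ and $(1-\gamma)\ell/N_0\le C\epsilon$. Lemma 2 then gives
$$
(1-\gamma)\operatorname{rad}_0(v)\lesssim\sqrt{CS\epsilon}+CB\epsilon.
$$

In each of the first four tests, passing implies that the population mean is at most twice the threshold. By (10),
$$
G=F+\mathbb EX_2,\qquad S\le\mathbb EX_3+2BF+|\mathbb E_*[vq]|.
$$
Therefore

$$
G\lesssim\big(\|X_1\|+\|X_2\|+\sqrt{CS}\big)\sqrt\epsilon+CB\epsilon, \tag{11}
$$
$$
S\lesssim|\mathbb E_*[vq]|+\big(B\|X_1\|+\|X_3\|+B\sqrt{CS}\big)\sqrt\epsilon+CB^2\epsilon. \tag{12}
$$

The two bounds in the theorem come from two ways of estimating these norms.

**Step 3: the bound involving $\Psi$.** We may assume $\Lambda<\infty$. Write $w=w^*+D$ and use Lemma 2 to get
$$
\|X_1\|\le\sqrt{2CS}+2B\|D\|,\qquad \|X_2\|\le4B\|D\|,\qquad \|X_3\|\le8B^2\|D\|+4B\sqrt C\|v\|_*.
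$$
Since $B\|D\|\sqrt\epsilon\le\sqrt{GG_0}$, inequality (11) and absorption give (7).

To bound $\mathbb E_*[vq]$, split the pairs with $w^*>0$ into two sets. Where $|D|>w^*/2$, we have $w^*|q|\le2Dq$. On the other set, (6) gives $w^*q^2\le\alpha\Lambda Dq$. Use $|v|\le2B$ on the first set and Cauchy–Schwarz on the second:
$$
|\mathbb E_*[vq]|\le4BG+\|v\|_*\sqrt{\alpha\Lambda G}.
$$
Substituting into (12) gives
$$
S\lesssim B\bar G+B\sqrt{CS\epsilon}+\|v\|_*\big(\sqrt{\alpha\Lambda G}+B\sqrt{C\epsilon}\big).
$$
Here $B\sqrt{CS\epsilon}\le\sqrt{BG_0S}$. Also $B\sqrt{C\epsilon}\le\sqrt{\alpha\Lambda G_0}$, because $\Lambda\ge C$. Absorption gives (8), and Lemma 3 yields
$$
\|D\|^2\lesssim CB\epsilon/\alpha+\Psi(\epsilon).
$$

**Step 4: the bound involving $R$.** Define
$$
U=S+\mathbb E\big[(w+w^*)\big((\nabla\nu)^2+(\nabla\nu^*)^2+R^2\big)\big],\qquad U_0=BR+CB^2\epsilon.
$$
Since $w,w^*\in[0,C]$ and $|\zeta|\le|\nabla\nu|+R$, each of $\|X_1\|^2$, $\|X_2\|^2$ and $B^{-2}\|X_3\|^2$ is $O(CU)$. Also $|q|\le2R$, so $|\mathbb E_*[vq]|\le4BR$. Thus (11) and (12) give

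$$
G\lesssim\sqrt{CU\epsilon}+CB\epsilon,\qquad S+BG\lesssim U_0+\sqrt{U_0U}. \tag{13}
$$

We now bound the remaining parts of $U$. The last test in (5) and Lemma 1(a) give
$$
BR\,\mathbb Ew+\mathbb E[w(\nabla\nu)^2]\lesssim U_0.
$$
This also controls the $R^2$ terms, because $R^2\le3BR$ and $\mathbb Ew^*=1$. By (9) and Lemma 2,
$$
\|\nabla\nu^*\|_*^2+\|\nabla\nu\|_*^2\lesssim BR+S.
$$

It remains to bound $T=\mathbb E[w(\nabla\nu^*)^2]$. We have
$$
\mathbb EX_4=T+2\,\mathbb E[w(\nu^*)^\circ(e^*-r)],\qquad |e^*-r|\le R+\lambda,\qquad \|X_4\|^2\le9CB^2T.
$$
The test on $X_4$ therefore gives
$$
T\lesssim BR\,\mathbb Ew+B\,\mathbb E[w\lambda]+\sqrt{CB^2\epsilon\,T}+CB^2\epsilon.
$$
Since $\mathbb E[w\lambda]\le G$, absorption gives $T\lesssim U_0+BG$.

Adding these bounds and using (13),
$$
U\lesssim U_0+S+BG\lesssim U_0+\sqrt{U_0U}.
$$
Hence $U\lesssim U_0$. The first part of (13) now gives $\alpha\|D\|^2\le G\lesssim\sqrt{CBR\epsilon}+CB\epsilon$. ∎

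### A.3 PROOF OF THEOREM 2

We may assume $\Lambda<\infty$. We verify (7) and (8) for a different choice of $G$.

**Step 1: model error.** For $P'\in\mathcal P$, let
$$
\mathsf h_{P'}^2(s,a)=\sum_{s'}\Big(\sqrt{P'(s'|s,a)}-\sqrt{P(s'|s,a)}\Big)^2.
$$
Apply Markov's inequality to the square root of the likelihood ratio. The probability that $P'$ has likelihood at least that of $P$ is at most $(1-\frac12\mathbb E\mathsf h_{P'}^2)^{N_m}$. By a union bound, $\mathsf h:=\mathsf h_{\widehat P}$ satisfies $\mathbb E\mathsf h^2\le2\epsilon$ with probability at least $1-\delta/2$. Condition on such a $\mathcal D_m$.

At each $(s,a)$ we have $\widehat P-P=2\sqrt P(\sqrt{\widehat P}-\sqrt P)+(\sqrt{\widehat P}-\sqrt P)^2$. Hence, for every function $Z$ of $s'$,
$$
|(\widehat P-P)Z|\le2\mathsf h\sqrt{P(Z^2)}+\mathsf h^2\|Z\|_\infty\le4\mathsf h\|Z\|_\infty.
$$
For $\nu\in\mathcal V$, let $u=\nu-\nu^*$, $v=u^\circ$, $S=S(u)$, $b=e_\nu-e^*$ and $\widehat b=\widehat e_\nu-\widehat e_{\nu^*}$. Take $Z=\nabla\nu$ and $Z=\nabla u$ above, and use $\|b\|_*^2\le\|\nabla u\|_*^2\le2S$. This gives

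$$
\|\widehat e_\nu-e_\nu\|^2\lesssim B^2\epsilon,\qquad \mathbb E_*|\widehat b-b|\lesssim\sqrt{CS\epsilon}+CB\epsilon,\qquad \|\widehat b\|_*^2\lesssim S+CB^2\epsilon. \tag{14}
$$

**Step 2: proof of (7).** Put $t_\nu=\widehat e_\nu-e^*$ and $\Delta_\nu=h(e^*+t_\nu)-h(e^*)-w^*t_\nu$. Since $h$ is convex with a $1/\alpha$-Lipschitz derivative,

$$
\frac\alpha2\big(g(\widehat e_\nu)-w^*\big)^2\le\Delta_\nu\le\frac{t_\nu^2}{2\alpha}\le\frac{2B^2}\alpha. \tag{15}
$$

By the definition of $\Delta_\nu$,

$$
\widehat L(\nu)-\widehat L(\nu^*)=\widehat{\mathbb E}\Delta_\nu-\widehat{\mathbb E}\Delta_{\nu^*}+\widehat{\mathbb E}[w^*\widehat b]+(1-\gamma)\widehat{\mathbb E}_0u. \tag{16}
$$

For every $\nu$, apply Lemma 1(a) to $\Delta_\nu$, and apply Lemma 1(b) to $w^*\widehat b$ on $\mathcal D$ and to $v$ on $\mathcal D_0$. With $\ell=\log(20|\mathcal V|/\delta)$, the total failure probability is at most $\delta/2$. On the complementary event, (2), (14), (15) and Lemma 2 give
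$$
\mathbb E\Delta_\nu\le2\widehat{\mathbb E}\Delta_\nu+O(G_0),\qquad \widehat{\mathbb E}\Delta_{\nu^*}\lesssim G_0,
$$
$$
\big|\widehat{\mathbb E}[w^*\widehat b]+(1-\gamma)\widehat{\mathbb E}_0u\big|\lesssim\sqrt{CS\epsilon}+CB\epsilon.
$$
Now take $\nu=\widehat\nu$ and $G=\mathbb E\Delta_{\widehat\nu}$. The left side of (16) is nonpositive, so (7) follows.

**Step 3: proof of (8).** Drop the subscript $\widehat\nu$, and let $y=g(e^*+t/2)$. Since $g$ is monotone,
$$
\Delta=\int_0^t\big(g(e^*+\tau)-w^*\big)\,d\tau\ge\tfrac12|t|\,|y-w^*|.
$$
Consider a pair with $w^*>0$. If $|y-w^*|>w^*/2$, then $w^*|t|\le4\Delta$. Otherwise $y>0$, so $t/2=\alpha(f'(y)-f'(w^*))$, and (6) gives $w^*t^2\le4\alpha\Lambda\Delta$. Hence
$$
\mathbb E_*|vt|\le8BG+2\|v\|_*\sqrt{\alpha\Lambda G}.
$$
We have $S=-\mathbb E_*[vb]$ and $b=t-(\widehat e_\nu-e_\nu)$. By (14),
$$
S\le\mathbb E_*|vt|+O\big(\|v\|_*B\sqrt{C\epsilon}\big).
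$$
Since $B\sqrt{C\epsilon}\le\sqrt{\alpha\Lambda G_0}$, this proves (8). Finally, (15) gives $\|\widehat w-w^*\|^2\le2G/\alpha$, and Lemma 3 completes the proof. ∎

### A.4 PROOF OF THEOREM 3

We use the following form of Assouad's argument.

**Lemma 4.** *Let instances with a common $\mu$ and optimal ratios $w_\sigma$ be indexed by $\sigma\in\{\pm1\}^k$. Suppose there are $k$ disjoint blocks of state-action pairs such that:*

- *On block $j$, the ratio $w_\sigma$ depends only on $\sigma_j$, and its two versions have squared $L_2(\mu)$ distance at least $\Gamma/k$.*
- *Changing one coordinate of $\sigma$ changes the law of the data by at most $1/8$ in KL divergence.*

*Then every estimator has $\Pr(\|\widehat w-w_\sigma\|^2\ge\Gamma/32)\ge2/7$ for some $\sigma$.*

*Proof.* Decode $\sigma_j$ by choosing the version nearer to $\widehat w$ on block $j$. Each mistake contributes at least $\Gamma/(4k)$ to the squared error. By Pinsker's inequality, neighboring laws have total variation distance at most $1/4$. Under a uniform prior, the expected fraction of mistakes is therefore at least $3/8$. This fraction is at most one, so it is at least $1/8$ with probability at least $(\frac38-\frac18)/\frac78=\frac27$. ∎

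Put $\epsilon=k/N$ and $\omega=C/2$. The hypotheses give $\omega\ge1$, $\gamma\ge\frac12$ and $\alpha\le\alpha\omega\le\frac12$. For the $\chi^2$ regularizer, (3) says that $e^*=\alpha(w^*-1)$ where $w^*>0$, and $e^*\le-\alpha$ where $w^*=0$.

We build two families, both with deterministic rewards. Each has an unreachable state $o$ with data mass $1-1/\omega$, reward $0$ and ratio $0$. The classes $\mathcal W,\mathcal V,\mathcal P$ consist of the ratios, value functions and kernels of the $2^k$ members.

**Family 1: slowly mixing chains.** There is one action. Block $j$ has two states $x_{j,\tau}$, $\tau=\pm1$, each with initial mass $1/(2k)$ and data mass $1/(2k\omega)$. Set
$$
\eta=\tfrac1{16}\min\big\{1,\ \sqrt{CH\epsilon},\ (B\epsilon/\alpha)^{1/3}\big\},\qquad p=\max\Big\{\frac1{2H},\ \frac{2\alpha C\eta}B\Big\}\le\frac12,
$$
$$
\theta=1-\gamma+2\gamma p,\qquad t=2\gamma p\eta/\theta.
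$$
Since $2p\le\theta\le2p(1+\gamma)$, we have $\eta/3\le t\le\eta$.

Let $y(x_{j,\tau})=\sigma_j\tau$. The chain moves to the other state of its block with probability $p(1-y\eta)$, and otherwise stays. State $o$ moves to $x_{1,+}$. Every block state has reward $\alpha(\omega-1)+\alpha\omega t\eta\in[0,1]$.

We claim that the saddle point is
$$
w_\sigma=\omega(1+ty),\qquad \nu_\sigma=-\alpha\omega t(y-\eta)/\theta
$$
on the blocks, with $\nu_\sigma(o)=B/2$.

- The flow equation at a block state is
$$
1+ty=(1-\gamma)+\gamma\big[1+ty+2py(\eta-t)\big].
$$
It holds by the definition of $t$, which proves (2).
- We have $P(y-\eta)=(1-2p)(y-\eta)$. Hence $\gamma P\nu_\sigma-\nu_\sigma=\alpha\omega t(y-\eta)$, and $e_{\nu_\sigma}=\alpha(w_\sigma-1)$ on the blocks.
- On the blocks, $|\nu_\sigma|\le\alpha C\eta/(2p)\le B/4$. So $e_{\nu_\sigma}(o)\le-B/4\le-\alpha$, which completes (3).

Moreover $\|\nu_\sigma\|_\infty\le B/2$ and $w_\sigma\le C$, so Assumptions 2 and 3 hold.

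The KL divergence between the Bernoulli laws with means $p(1\pm\eta)$ is at most their $\chi^2$ divergence, which is at most $32p\eta^2$. Neighboring data laws therefore have KL divergence at most
$$
\frac N{k\omega}\,32p\eta^2=\max\Big\{\frac{32\eta^2}{CH\epsilon},\ \frac{128\alpha\eta^3}{B\epsilon}\Big\}\le\frac18.
$$
Lemma 4 applies with

$$
\Gamma_1=4\omega t^2\gtrsim\min\big\{C,\ C^2H\epsilon,\ C(B\epsilon/\alpha)^{2/3}\big\}. \tag{17}
$$

**Family 2: noisy action values.** There are two actions $a=\pm1$. Block $j$ has states $x_j,z_{j,+},z_{j,-}$, and $\rho$ is uniform on the $x_j$. Redefine
$$
\eta=\tfrac1{32}\min\{\sqrt{CB\epsilon},\ \alpha C\},\qquad p=\min\Big\{1,\ \frac{\alpha C}{\eta B}\Big\},
$$
$$
\theta=1-\gamma+\frac\gamma B,\qquad t=\frac{\gamma p\eta B}{4\alpha C}.
$$
Then $p\ge1/B$, $\theta\in[1/B,2/B]$ and $t\le1/4$.

From $(x_j,a)$, the chain moves to $z_{j,\tau}$ with probability $\frac p2(1+\sigma_ja\tau\eta)$ for each $\tau=\pm1$, and otherwise stays. From $z_{j,\tau}$, under either action, it returns to $x_j$ with probability $1/B$, and otherwise stays. State $o$ is absorbing. The rewards are $\frac12$ at $x_j$ and $\frac12+\tau\theta B/8\in[\frac14,\frac34]$ at $z_{j,\tau}$.

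Let $\pi_\sigma(a|x_j)=(1+\sigma_jat)/2$, and let $\pi_\sigma$ be uniform elsewhere. Under this policy, $x_j$ moves to $z_{j,\tau}$ with probability $\frac p2(1+\tau t\eta)$. Its state occupancy $d(s)$ therefore does not depend on $\sigma$. The flow equation at $x_j$ gives $d(x_j)=m/k$, where
$$
m=\frac\theta{\theta+\gamma p}\in\Big[\frac1{2pB},\ \frac4{pB}\Big].
$$
Define $\mu(s,a)=d(s)/(2\omega)$ on the blocks. The ratio $w_\sigma=d^{\pi_\sigma}/\mu$ equals $\omega(1+\sigma_jat)$ at $(x_j,a)$ and $\omega$ at $z_{j,\tau}$. It satisfies (2) and is at most $C$.

Choose $\nu_0$ with $(1-\gamma)\nu_0=\frac12-\alpha(\omega-1)\in[\alpha,\frac12]$, and set
$$
\nu(x_j)=\nu(o)=\nu_0,\qquad \nu(z_{j,\tau})=\nu_0+\tau B/8.
$$
Then $|\nabla\nu|\le\frac12+B/4\le B$. Direct substitution gives
$$
e_\nu(x_j,a)=\alpha(\omega-1)+\gamma p\sigma_ja\eta B/8,\qquad e_\nu(z_{j,\tau},a)=\alpha(\omega-1),\qquad e_\nu(o,a)\le-\alpha.
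$$
The first two expressions equal $\alpha(w_\sigma-1)$. So (3) holds, and $(w_\sigma,\nu)$ is a saddle point.

Flipping $\sigma_j$ changes only the transitions out of $x_j$, each by at most $8p\eta^2$ in $\chi^2$ divergence. Neighboring data laws have KL divergence at most
$$
\frac{Nm}{k\omega}\,8p\eta^2\le\frac{64\eta^2}{CB\epsilon}\le\frac18.
$$
Lemma 4 applies with

$$
\Gamma_2=4m\omega t^2\ge\frac{pB\eta^2}{64\alpha^2C}=\frac1{64}\min\Big\{\frac{B\eta^2}{\alpha^2C},\ \frac\eta\alpha\Big\}\gtrsim\min\Big\{C,\ \frac{\sqrt{CB\epsilon}}\alpha,\ \frac{B^2\epsilon}{\alpha^2}\Big\}. \tag{18}
$$

For nonnegative numbers, $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$. Thus (17) and (18) give $\Phi(\epsilon)\lesssim\Gamma_1+\Gamma_2$. The family with the larger $\Gamma_i$ proves the theorem. ∎

### A.5 PROOFS OF COROLLARIES 1 AND 2

In both corollaries, $\Lambda=C$, $R\le2$ and $CB\epsilon/\alpha\le B^2\epsilon/\alpha^2$. The third entry of (1) is $\Psi(\epsilon)$.

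*Proof of Corollary 1.* The lower bound is Theorem 3, since $2/7>1/4$.

For the upper bound, take $\delta=1/4$, so that $\epsilon\asymp k/N$. Changing $\epsilon$ by a constant factor changes $\Phi$ by at most that factor. There are three cases, according to which entry of (1) is smallest.

- If $\Phi(\epsilon)=C$, return $0$. Its squared error is $\|w^*\|^2\le C\,\mathbb Ew^*=C$.
- If $\Phi(\epsilon)=\sqrt{CB\epsilon}/\alpha$, then $CB\epsilon\le(\alpha C)^2\le1$. Hence $CB\epsilon/\alpha\le\Phi(\epsilon)$, and Theorem 1 gives the claim.
- If $\Phi(\epsilon)=\Psi(\epsilon)$, Theorem 1 gives the claim directly.

Finally, suppose $\epsilon\le\alpha^2C/B^3$. Then
$$
\frac{B^2\epsilon}{\alpha^2}\le\frac{\sqrt{CB\epsilon}}\alpha\le C,\qquad C\Big(\frac{B\epsilon}\alpha\Big)^{2/3}\le\frac{\sqrt{CB\epsilon}}\alpha,
$$
where the last inequality is equivalent to $\alpha^2C^3B\epsilon\le1$. So $\Psi(\epsilon)\le2\Phi(\epsilon)$, and Theorem 2 shows that Algorithm 2 is optimal. ∎

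*Proof of Corollary 2.* The performance difference lemma gives
$$
J(\pi_{w^*})-J(\pi_{\widehat w})\le H\sum_sd^*(s)\,\|\pi_{w^*}(\cdot|s)-\pi_{\widehat w}(\cdot|s)\|_1.
$$
Each summand is at most $\sum_a|d^*(s,a)-d_{\widehat w}(s,a)|+|d^*(s)-d_{\widehat w}(s)|$. The right side is therefore at most $2H\|\widehat w-w^*\|$. Theorem 1 gives $\|\widehat w-w^*\|^2\lesssim(B^2/\alpha^2+C^2H)\,\ell/N$, and the claim follows. ∎
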